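# Randomisation Provably Accelerates Games with Players of Unequal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimising an objective with condition number $\kappa$ takes about $\sqrt\kappa$ gradient evaluations, while solving a strongly monotone game takes about $\kappa$. We study the transition between these regimes in $n$-player quadratic games where one player is large and the others control $m\le\kappa$ parameters in total. Up to logarithmic factors, we show that deterministic first-order methods need exactly $\sqrt{m\kappa}$ evaluations of the vector field. We then give a randomised method that needs only $m+m^{1/3}\sqrt\kappa$. Randomisation therefore gives a polynomial speed-up, although the oracle is exact and returns the whole vector field. For $m=\kappa^{3/4}$ both bounds are tight: the deterministic complexity is $\kappa^{7/8}$ and the randomised complexity is $\kappa^{3/4}$.

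## 1 Introduction

Many games in machine learning are unbalanced. A large model may be trained against a few multipliers, a vector of group weights, or a small critic. Such a problem looks close to single-objective optimisation, and one would like to solve it at close to the same cost.

The known lower bounds describe two extremes. With one player, the optimal number of gradient evaluations is of order $\sqrt\kappa$ (Nesterov, 2004). With two, the domino argument of Ibrahim et al. (2020) raises it to $\kappa$, which extragradient attains. That argument gives both players infinitely many parameters. The explicit finite-dimensional bounds in the same work assume players of equal dimension, and the unequal case is left open. *How does the size of the opponents enter the complexity of a game, and which methods are optimal?*

The answer depends on whether the method may use random numbers. Let $m$ be the total dimension of all players except the largest. Our contributions are as follows.

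1. We prove that every deterministic method needs $\tilde\Omega(\sqrt{m\kappa})$ queries on some finite-dimensional quadratic game. No span assumption is made. We match this bound for all smooth strongly monotone games, quadratic or not.
2. We give a randomised method for quadratic games that uses $\tilde O(m+m^{1/3}\sqrt\kappa)$ queries, and we show that it is optimal when $m\ge\kappa^{3/4}$. Hence extragradient, momentum, GMRES and all other deterministic methods are polynomially suboptimal. We know of no earlier separation of this kind for strongly monotone problems with an exact, full first-order oracle.

| Quadratic games, $1\le m\le\kappa$ | Lower bound | Upper bound |
|---|---|---|
| Deterministic methods | $\sqrt{m\kappa}$ | $\sqrt{m\kappa}$ |
| Randomised methods | $m$ | $m+m^{1/3}\sqrt\kappa$ |

*Table 1: Bounds proved in this paper, without logarithmic factors.*

Section 2 sets up the problem and Section 3 reviews earlier work. Sections 4 and 5 present the lower and upper bounds. The proofs are in the appendices.

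## 2 Preliminaries

### 2.1 Differentiable games

Player $i\in\{1,\dots,n\}$ controls $w_i\in\mathbb R^{d_i}$ and minimises a loss $l_i(w)$. The vector field of the game is $v=(\nabla_{w_1}l_1,\dots,\nabla_{w_n}l_n)$. We assume that $v$ is $L$-Lipschitz and $\mu$-strongly monotone:
$$\langle v(w)-v(w'),w-w'\rangle\ge\mu\|w-w'\|^2 .$$
Its unique zero $w^*$ is the Nash equilibrium. We set $\kappa=L/\mu\ge2$, take player 1 to be the largest, and write
$$w=(x,y),\qquad x=w_1,\qquad m=d_2+\dots+d_n\ge1,\qquad \bar m=\min\{m,\kappa\}.$$

### 2.2 Quadratic games

For quadratic losses,
$$v(w)=Aw-b,\qquad A=\begin{pmatrix}S&B\\ C&D\end{pmatrix},$$
and the diagonal block of each player is symmetric. We write $H=(A+A^\top)/2\succeq\mu I$ and $\Omega=(A-A^\top)/2$.

Our upper bounds use the symmetry of $S$ only. We call $Aw=b$ a *split system* if $H\succeq\mu I$, $\|A\|\le L$, and we know an $m$-dimensional subspace $\mathcal Y$ such that $\langle\xi,A\xi'\rangle=\langle\xi',A\xi\rangle$ for all $\xi,\xi'\perp\mathcal Y$. In a suitable orthonormal basis, such a matrix has the block form above with $S=S^\top$.

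### 2.3 First-order methods

A method knows $\mu$, $L$ and the dimensions. It queries $v$ at arbitrary, adaptively chosen points. Since $b=-v(0)$, a query on a quadratic game amounts to a product with $A$. The method *solves* the game if its output satisfies
$$\|\hat w-w^*\|\le\tfrac12\|w^*\|.$$

Let $N_{\rm det}$ be the least number of queries with which a deterministic method solves every quadratic game with the given parameters. Define $N_{\rm rand}$ in the same way for randomised methods that succeed with probability at least $2/3$ on each game. All implicit constants are absolute, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log\kappa$.

## 3 Background

### 3.1 Existing bounds

**Large players.** Lower bounds of order $\kappa$ are due to Ibrahim et al. (2020), Azizian et al. (2020) and Zhang et al. (2022). For min-max problems of unrestricted dimension, Podlipnova et al. (2027) match deterministic upper bounds with lower bounds for randomised methods. Randomisation is also known not to improve the exponent $\sqrt\kappa$ for a single quadratic objective (Braverman et al., 2020; Dereziński et al., 2026).

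**One small player.** For min-max and constrained problems, a cutting-plane method in $y$ with an accelerated solver in $x$ takes $\tilde O(m\sqrt\kappa)$ gradients (Gladin et al., 2020; Xu, 2020). Fomin and Gasnikov (2026) show that the inner problems need not be solved accurately. Linear systems whose antisymmetric part has rank $O(m)$ can be reduced to $O(m)$ symmetric systems through a Schur complement (Embree et al., 2012). For general-sum quadratic games, this reduction and extragradient together give $\tilde O(\min\{m\sqrt\kappa,\kappa\})$.

### 3.2 Techniques

Our lower bound uses the adaptive rotation of Nemirovsky and Yudin (1983) and a chain in the style of Nesterov. It also uses the fact that a random matrix remains random outside the queried directions, as in Braverman et al. (2020) and Dereziński et al. (2026).

Our upper bounds use preconditioning by Gaussian sketches (Rokhlin and Tygert, 2008), the splitting method of Tseng (2000), and the view of acceleration as extragradient on a lifted problem (Cohen et al., 2021).

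The main new ingredients are the hard game of Section 4.2, together with Lemma 4, and the metric of Section 5.1.

## 4 Lower Bounds from a Delayed Domino Argument

### 4.1 A first lower bound for all methods

Both lower bounds hide an orthogonal matrix in the game.

**Lemma 1 (Hidden sign).** *Let $0<s\le1/(500m)$. Consider a randomised procedure that receives a unit vector $b\in\mathbb R^m$ and computes at most $m-1$ products with an unknown orthogonal matrix $Q$. It cannot estimate $\|(sI+I-Q)^{-1}b\|$ within a factor $3$, with probability at least $2/3$, for every $(Q,b)$.*

**Proposition 2.** *If $d_1\ge\bar m$, then $N_{\rm rand}=\Omega(\bar m)$.*

The proofs are in Appendices A.1 and A.2. In the game behind Proposition 2, each query yields one product with $Q$. We now make each product cost about $\sqrt{\kappa/m}$ queries.

### 4.2 Improved lower bound for deterministic methods

**Theorem 3.** *If $d_1\ge3\kappa^2$, then $N_{\rm det}=\Omega\big(\sqrt{\bar m\kappa}/\log^2\kappa\big)$.*

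The first player controls a chain $x=(x_0,\dots,x_{\ell-1})$ in $\mathcal X=(\mathbb R^m)^\ell$. Let $Ex=x_0$, and let $\sigma$ be the shift $(\sigma x)_j=x_{j+1}$, with $x_\ell=0$. For integers $k,r\ge2$, put
$$K=rk,\qquad \rho=1-\frac1K,\qquad \beta(z)=\frac1{1+(k-1)(1-z)},\qquad P=\beta(\rho)^{-r}E\,\beta(\sigma)^r .$$
For a small $\nu>0$, the hard game is
$$\begin{aligned}
v_x&=16K(\sigma-\rho I)^\top(\sigma-\rho I)x+E^\top(Ex-y)+\nu x,\\
v_y&=y-Ex+(I-Q)Px+\nu y-b .
\end{aligned}\tag{1}$$
Its $y$-block is a multiple of the identity, so $y$ can be divided among any number of players.

The small players push on the start of the chain. The matrix $Q$ acts only on $Px$, a smooth average of the chain at depth about $K$. A signal therefore needs about $K$ queries to reach $Q$.

This delay alone proves little, because a method can send a new signal at every step and keep many of them travelling at once. The next lemma shows that such pipelining does not help.

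**Lemma 4 (No pipelining).** *Let $X\subseteq\mathcal X$ be a subspace with $\sigma X\subseteq X$. Then $\|P|_X\|\le3$, and at most $4r\dim X/k$ singular values of $P|_X$ exceed $3\cdot2^{-r}$.*

After $T$ queries, a deterministic method can be confined to such a subspace, of dimension at most $m+T$. With $r$ of order $\log\kappa$, a negligible change of the game erases what the small singular values would reveal. The method has then learnt only $O(r(m+T)/k)$ products with $Q$. Appendices A.3 and A.4 give the proofs.

## 5 Upper Bounds and the Power of Randomisation

### 5.1 Sketching the antisymmetric part

The blocks $B$ and $D$ can be read with $m$ queries. The block $C$ cannot, because products with $A^\top$ are unavailable. However, $O(m)$ random queries estimate the $m\times m$ matrix $(C-B^\top)(C-B^\top)^\top$ within a constant factor in every direction. This turns out to be enough.

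**Proposition 5.** *With probability at least $2/3$, a randomised method solves any split system to relative error $1/4$ using $O(m+\kappa^{3/4}\log^2\kappa)$ products.*

The estimate defines a metric with two properties. The unknown part of $\Omega$ is small in this metric, so a proximal step can be computed at the accelerated cost $\tilde O(\kappa^{1/4})$. Moreover, $\tilde O(\sqrt\kappa)$ proximal steps suffice. See Appendix B.2.

### 5.2 Trading conditioning for dimension

**Lemma 6.** *Let $1\le\tau\le\kappa$ and $q=\sqrt{\kappa/\tau}\,\log\kappa$. For every split system there is a split system $A'w=b'$ with the same $m$ and condition number $4\tau$, whose solution is within $\|w^*\|/39$ of $w^*$. Its subspace and right-hand side can be computed deterministically with $O(mq)$ products with $A$. Each product with $A'$ then costs $O(q)$ products with $A$.*

The proof is in Appendix B.3.

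**Theorem 7.** *In all dimensions,*
$$N_{\rm rand}=O\big((\bar m+\bar m^{1/3}\sqrt\kappa)\log^3\kappa\big),\qquad N_{\rm det}=O\big(\sqrt{\bar m\kappa}\,\log\kappa\big).$$

*Proof.* If $m>\kappa$, extragradient needs $O(\kappa)$ queries. Otherwise apply Lemma 6, and solve the new system to relative error $1/4$. The total relative error is at most $\frac14\cdot\frac{40}{39}+\frac1{39}<\frac12$.

For the first bound, take $\tau=\min\{\kappa,m^{4/3}\}$ and use Proposition 5, which needs $O(m\log^2\kappa)$ products with $A'$. For the second, take $\tau=m$ and use extragradient, which needs $O(m)$ products with $A'$. ∎

Both methods use only standard linear algebra. Repeating them $\lceil\log_2(1/\epsilon)\rceil$ times on the residual gives relative error $\epsilon$. The sketch does not depend on $b$, so it is drawn only once.

**Corollary 8 (Separation).** *Let $m\le\kappa$ and $d_1\ge3\kappa^2$. Then*
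$$N_{\rm det}=\tilde\Theta(\sqrt{m\kappa}),\qquad \frac{N_{\rm det}}{N_{\rm rand}}=\tilde\Omega\Big(\min\big\{m^{1/6},\sqrt{\kappa/m}\big\}\Big).$$
*If also $m\ge\kappa^{3/4}$, then $N_{\rm rand}=\tilde\Theta(m)$.*

The gap is polynomial for $m=\kappa^\alpha$ with any fixed $\alpha\in(0,1)$.

### 5.3 Other classes of games

**Proposition 9.**

*(a) Two-player zero-sum quadratic games can be solved deterministically with $O(m+\sqrt\kappa\log\kappa)$ queries. The same holds for all quadratic games if products with $A^\top$ are also allowed.*

*(b) All games satisfying the assumptions of Section 2.1, quadratic or not, can be solved deterministically with $O(\sqrt{\bar m\kappa}\log^3\kappa)$ queries.*

See Appendix B.4. For deterministic methods, part (a) and Theorem 3 show that general-sum quadratic games are polynomially harder than zero-sum ones. Part (b) shows that quadratic games are the hardest in the whole class, up to logarithms.

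## 6 Conclusion

For deterministic methods, opponents of total dimension $m$ multiply the effective condition number of a large player by $\min\{m,\kappa\}$. On quadratic games, a few random queries remove a polynomial part of this cost. Lower bounds obtained from a resisting oracle can therefore overstate the complexity of games.

Several questions remain. We have not determined $N_{\rm rand}$ for $m<\kappa^{3/4}$, so the exponent $1/3$ may not be optimal. Our randomised method uses linearity, and we do not know whether the separation extends to the full class of non-quadratic games. Finally, our lower bounds concern constant accuracy and a large first player. The exact dependence on $\epsilon$ and on smaller $d_1$ is open.

## Appendix A: Proofs of the lower bounds

Write $F=I-Q$. Since $Q$ is orthogonal, $\langle p,Fp\rangle=\frac12\|Fp\|^2$ for all $p$.

### A.1 Proof of Lemma 1

Draw $Q$ uniformly from the orthogonal group and $b$ independently and uniformly from the sphere. Given $b$, the random seed and the answers, $Q$ is uniform among the orthogonal matrices consistent with those answers. Some unit vector is orthogonal to all the queries. Multiplying $Q$ on the right by the reflection along this vector preserves the conditional law and flips $\det(-Q)$. No procedure can therefore guess this sign with probability above $1/2$.

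Let $y=(sI+F)^{-1}b$. We show that $\|y\|$ reveals the sign.

- If $\det(-Q)=-1$, then $Q$ fixes a unit vector $u$. Hence $F^\top u=0$ and $\|y\|\ge|\langle u,y\rangle|=|\langle u,b\rangle|/s$.
- If $\det(-Q)=1$, then $Q'=(I-2bb^\top)Q$ fixes a unit vector $u$, which gives $Fu=2\langle u,b\rangle b$. Since $\|Fp\|\le\|(sI+F)p\|$ for all $p$, we have $\|(sI+F)^{-1}F\|\le1$. Hence $\|y\|\le1/(2|\langle u,b\rangle|)$.

Conditionally on the sign, $Q$ and $Q'$ are each independent of $b$. In both cases $\langle u,b\rangle$ is thus distributed as one coordinate of a uniform unit vector. With probability at least $9/10$, its modulus is at least $1/(10\sqrt m)$. On this event, $\|y\|\ge50\sqrt m$ in the first case and $\|y\|\le5\sqrt m$ in the second.

An estimate within a factor 3 would then give the sign with probability at least $2/3-1/10>1/2$, a contradiction. ∎

### A.2 Proof of Proposition 2

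One query is always needed, so assume $\kappa\ge4500$. Let $m'=\min\{m,\lfloor\kappa/4500\rfloor\}$ and $\nu=1/(1500m')$. On $m'$ coordinates of $x$ and of $y$, set
$$v_x=(1+\nu)x-y,\qquad v_y=(1+\nu)y-Qx-b .$$
On the other coordinates, let the Jacobian be $\nu I$. This field is $\nu$-strongly monotone and $3$-Lipschitz, and $3/\nu\le\kappa$.

At equilibrium, $x=y/(1+\nu)=(sI+F)^{-1}b$ with $s=2\nu+\nu^2\le1/(500m')$. A solution of the game therefore gives the estimate in Lemma 1, and each query uses one product with $Q$. Hence at least $m'$ queries are needed. ∎

### A.3 Proof of Lemma 4

Let $R=\beta(\sigma|_X)$, an operator on $X$. For $z\in X$,
$$\langle R^{-1}z,z\rangle=\|z\|^2+(k-1)\langle z-\sigma z,z\rangle\ge\|z\|^2 .$$
Thus $\|Rx\|^2\le\langle x,Rx\rangle$ on $X$. It follows that $\|R\|\le1$ and $\|R\|_F^2\le\operatorname{tr}R$.

The operator $\sigma|_X$ is nilpotent, so $\operatorname{tr}R=\beta(0)\dim X=\dim X/k$. Hence $R$ has at most $j=\lfloor4\dim X/k\rfloor$ singular values above $1/2$. Equivalently, $\|Rx\|\le\|x\|/2$ on a subspace of codimension at most $j$.

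Requiring $x,Rx,\dots,R^{r-1}x$ to lie in this subspace imposes at most $rj$ linear conditions. Under them, $\|R^rx\|\le2^{-r}\|x\|$. Finally, $P|_X=\beta(\rho)^{-r}ER^r$ and $\beta(\rho)^{-r}\le(1+1/r)^r\le3$. ∎

### A.4 Proof of Theorem 3

Set
$$r=\lceil3\log_2\kappa\rceil+10,\qquad k=\Big\lfloor\frac{\sqrt{\kappa/m}}{1000\,r}\Big\rfloor .$$
If $k<32r$, then $\sqrt{\bar m\kappa}=O(r^2\bar m)$ and Proposition 2 suffices. Otherwise let
$$K=rk,\qquad \nu=\frac1{3000mK},\qquad \ell=\lceil\kappa\rceil,\qquad T=\Big\lfloor\frac{mk}{32r}\Big\rfloor .$$
Then $mK^2\le10^{-6}\kappa$, $\nu\ge1/\kappa$, $m+T<\kappa$ and $T=\Omega(\sqrt{m\kappa}/r^2)$. We show that $T$ queries do not suffice.

**Step 1: the game (1) is strongly monotone.** Let $\phi=(\beta/\beta(\rho))^r$. On the closed unit disc $|\phi|\le3$, and $\phi(\rho)=1$. So $\chi(z)=(\phi(z)-1)/(z-\rho)$ is analytic there, and $P-E=E\chi(\sigma)(\sigma-\rho I)$. By Parseval's identity, the Taylor coefficients of $\chi$ satisfy
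$$\|E\chi(\sigma)\|^2\le\sum_j\chi_j^2\le\frac{16}{2\pi}\int_0^{2\pi}\frac{d\theta}{|e^{i\theta}-\rho|^2}=\frac{16}{1-\rho^2}\le16K .$$
Therefore
$$\|Px-Ex\|^2\le16K\|(\sigma-\rho I)x\|^2. \tag{2}$$
With $p=Px$, we also have
$$\langle y,Fp\rangle=\tfrac12\|Fp\|^2+\langle y-p,Fp\rangle\ge-\tfrac12\|y-p\|^2\ge-\|y-Ex\|^2-\|Ex-p\|^2 .$$
Hence the Jacobian $A$ of (1) satisfies
$$\langle w,Aw\rangle-\nu\|w\|^2=16K\|(\sigma-\rho I)x\|^2+\|y-Ex\|^2+\langle y,Fp\rangle\ge0 .$$
Moreover, $\|A\|\le64K+9$.

**Step 2: the equilibrium.** The equation $v_x=0$ gives $x_j=\xi_jy$, where $\xi\in\mathbb R^\ell$ minimises
$$16K\|(\sigma-\rho I)\xi\|^2+(\xi_0-1)^2+\nu\|\xi\|^2 .$$
The minimum equals $1-\xi_0$. Testing the vector $(\rho^j)_j$ bounds it by $16K\rho^{2\ell}+\nu K\le2\nu K$, because $16\rho^{2\ell}\le8K/\kappa\le\nu$.

We have $Px=\pi y$ for a scalar $\pi$. By (2), $|\pi-1|\le2\sqrt{2\nu K}\le1/2$. The equation $v_y=0$ now gives
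$$y=\pi^{-1}(sI+F)^{-1}b,\qquad 0<s=\frac{1-\xi_0+\nu}{\pi}\le6\nu K=\frac1{500m}.$$
Thus
$$\|w^*\|=c\,\|(sI+F)^{-1}b\|, \tag{3}$$
where $c>0$ and $s$ do not depend on $(Q,b)$.

**Step 3: confining the method.** Fix a deterministic method that makes $T$ queries. We embed the chain by an isometry $U:\mathcal X\to\mathbb R^{d_1}$, and let the Jacobian be $\nu I$ on the complement of its range. With $S_0=16K(\sigma-\rho I)^\top(\sigma-\rho I)+E^\top E$, this means
$$v_x=US_0U^\top x-UE^\top y+\nu x,$$
while $v_y$ depends on $x$ through $U^\top x$.

We define $U$ gradually on subspaces $X_0\subseteq X_1\subseteq\cdots$. Start with $X_0=\operatorname{range}E^\top$, on which $U$ is arbitrary. At query $(x^t,y^t)$, put
$$a_t=(U|_{X_{t-1}})^\top x^t,\qquad X_t=X_{t-1}+\operatorname{span}(S_0a_t).$$
If the space grows, map its new orthonormal direction to a unit vector orthogonal to $UX_{t-1}$ and to $x^1,\dots,x^t$. At the end, map $X_T^\perp$ orthogonally to $UX_T$ and to all the queries. This is possible since $d_1\ge m\ell+T$. Then $U^\top x^t=a_t$ for every $t$, and $v_x$ can be computed at the time of each query.

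By induction, $X_t$ is supported on the nodes $0,\dots,t$ and is invariant under $\sigma$. Indeed, $S_0$ is a linear combination of $I$, $E^\top E$ and $\sigma+\sigma^\top$. We have $\sigma E^\top=0$. Since the last node of $a_t$ is zero, we also have
$$\sigma(\sigma+\sigma^\top)a_t=\sigma^2a_t+a_t\in X_{t-1}.$$
Hence Lemma 4 applies to $X_T$, whose dimension is at most $m+T$.

**Step 4: using few products with $Q$.** Let $\delta=4\cdot2^{-r/2}$. Maintain an orthonormal basis $e_1,e_2,\dots$ of $X_t$ and a subspace $\mathcal U\subseteq\mathbb R^m$ on which $Q$ is known. Initially $\mathcal U=\{0\}$. Process each basis vector when it appears:

1. If $\operatorname{dist}(Pe_i,\mathcal U)>\delta$, add $Pe_i$ to $\mathcal U$ and compute $QPe_i$.
2. Define $\tilde Pe_i$ as the projection of $Pe_i$ on the current $\mathcal U$.

Set $\tilde P=P$ on $X_T^\perp$. We answer the queries according to the game with $\tilde P$ in place of $P$. This needs no further products, because $\tilde Pa_t\in\mathcal U$.

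Let $j=\lfloor4r(m+T)/k\rfloor\le m/4$, and suppose that $h\ge1$ products are made. The selected vectors $Pe_i$ span a parallelepiped of volume greater than $\delta^h$. This volume is at most the product of the $h$ largest singular values of $P|_{X_T}$. If $h\ge2j$, Lemma 4 bounds that product by
$$3^h2^{-r(h-j)}\le(3\cdot2^{-r/2})^h<\delta^h,$$
which is impossible. So fewer than $m$ products are made.

**Step 5: conclusion.** Replacing $P$ by $\tilde P$ changes the Jacobian by at most $2\delta\sqrt{m+T}\le\nu/4$. The modified game is therefore $(3\nu/4)$-strongly monotone and $80K$-Lipschitz. The ratio of these constants is $320000\,mK^2\le\kappa$, so a fixed rescaling puts the game in our class.

Its equilibrium is within $\|w^*\|/3$ of $w^*$. If the method solves it, then $\|\hat w\|/\|w^*\|\in[1/3,2]$. By (3), this estimates $\|(sI+F)^{-1}b\|$ within a factor 3 for every $(Q,b)$, using fewer than $m$ products. This contradicts Lemma 1. ∎

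## Appendix B: Proofs of the upper bounds

We normalise $\mu=1$ and $L=\kappa$.

### B.1 Nearly symmetric systems

**Lemma 10.** *Let $M=M_0+M_1+J$, where $M_0$ is symmetric with $0\preceq M_0\preceq\theta I$ and $\theta\ge1$, $\|M_1\|\le1/2$, and $J$ is antisymmetric and known. For $0<\delta\le1/2$, there is a matrix within $\delta$ of $(I+M)^{-1}$ that can be applied using $O(\sqrt\theta\log(\theta/\delta))$ products with $M$.*

*Proof.* To solve $(I+M)u=f$, consider pairs $\zeta=(z,u)$ and the maps
$$\mathcal B\zeta=\big(z+(M-J)u-f,\ u-z\big),\qquad \mathcal J\zeta=(Jz,0).$$
The zero $\zeta^*$ of $\mathcal B+\mathcal J$ has $z=u=(I+M)^{-1}f$.

For the analysis only, use the Hilbert norm $\|\zeta\|_*^2=\|z\|^2+\langle u,(I+M_0)u\rangle$. In this norm, $\mathcal J$ is antisymmetric and $\mathcal B$ is $\Lambda$-Lipschitz with $\Lambda=O(\sqrt\theta)$. The quadratic form of the linear part of $\mathcal B$ is
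$$\|\zeta\|_*^2+\langle z,M_1u\rangle-\langle z,u\rangle\ge\tfrac14\|\zeta\|_*^2 .$$

Run Tseng's iteration with step $\eta=1/(2\Lambda)$:
$$\bar\zeta=(I+\eta\mathcal J)^{-1}(\zeta-\eta\mathcal B\zeta),\qquad \zeta^+=\bar\zeta-\eta(\mathcal B\bar\zeta-\mathcal B\zeta).$$
Since $\zeta^+=\zeta-\eta(\mathcal B+\mathcal J)\bar\zeta$, expanding the square gives
$$\|\zeta^+-\zeta^*\|_*^2\le\|\zeta-\zeta^*\|_*^2-\tfrac34\|\bar\zeta-\zeta\|_*^2-\tfrac1{4\Lambda}\|\bar\zeta-\zeta^*\|_*^2 .$$
The squared error thus contracts by $1-\Omega(1/\sqrt\theta)$ per step, and each step uses two products. Starting from zero, the iterates are linear in $f$, and $\|\zeta^*\|_*=O(\sqrt\theta\,\|f\|)$. ∎

### B.2 Proof of Proposition 5

Let $\Pi$ be the projection on $\mathcal Y^\perp$. Since $\Pi\Omega\Pi=0$,
$$\Omega=\Pi\Omega+\Omega\Pi+\Omega_0,\qquad \Omega_0=(I-\Pi)\Omega(I-\Pi).$$
Use $m$ products to read $B$ and $D$. This determines $\Omega_0$.

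**Step 1: the sketch.** Draw independent standard Gaussian vectors $g_1,\dots,g_{36m}$ in $\mathcal Y^\perp$. One product gives
$$z_i=\Omega g_i=\big(0,\tfrac12(C-B^\top)g_i\big).$$
These vectors are Gaussian with covariance $G=\Omega^\top\Pi\Omega$, which is supported on $\mathcal Y$.

The singular values of a standard Gaussian $36m\times m$ matrix lie in $[3\sqrt m,9\sqrt m]$ with probability at least $1-2e^{-2m}>2/3$ (Davidson and Szarek, 2001). With at least this probability,
$$\hat G=\frac{16}{9m}\sum_iz_iz_i^\top\qquad\text{satisfies}\qquad16G\preceq\hat G\preceq144G .$$
Assume this from now on, and define
$$\lambda=\sqrt\kappa,\qquad R=\lambda I+\hat G/\lambda,\qquad M=R^{-1/2}AR^{-1/2}.$$

**Step 2: proximal steps are cheap.** We have $\|R^{-1/2}\|\le\lambda^{-1/2}$. From $R\succeq16G/\lambda$ we get $\|\Pi\Omega R^{-1/2}\|\le\sqrt\lambda/4$. Hence
$$\|R^{-1/2}(\Pi\Omega+\Omega\Pi)R^{-1/2}\|\le\tfrac12,\qquad 0\preceq R^{-1/2}HR^{-1/2}\preceq\sqrt\kappa\,I .$$
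The remaining term $R^{-1/2}\Omega_0R^{-1/2}$ is known. Lemma 10 therefore applies to $M$ with $\theta=\sqrt\kappa$.

**Step 3: the inverse of $M$ is small.** The matrix $H^{-1/2}AH^{-1/2}$ is the identity plus an antisymmetric matrix, so $\|H^{1/2}A^{-1}H^{1/2}\|\le1$. Substituting $\Omega=A-H$ gives
$$\|A^{-1}\|\le1,\qquad \|\Omega A^{-1}\|,\ \|A^{-1}\Omega\|\le1+\sqrt\kappa,$$
$$\|\Omega A^{-1}\Omega\|=\|HA^{-1}H-A^\top\|\le2\kappa .$$
Let $Z$ be the matrix obtained by stacking $\sqrt\lambda\,I$ and $12\Omega/\sqrt\lambda$. Since $G\preceq\Omega^\top\Omega$, we have $R\preceq Z^\top Z$. So $R^{1/2}=VZ$ for some $V$ with $\|V\|\le1$. It follows that
$$\|M^{-1}\|\le\|ZA^{-1}Z^\top\|\le\lambda+24(1+\sqrt\kappa)+\frac{288\kappa}{\lambda}\le337\sqrt\kappa .$$

**Step 4: the outer loop.** Let $W=(I+M)^{-1}$. The symmetric part of $M$ is positive definite, so $\|W\|\le1$. Put
$$t=\lceil2700\sqrt\kappa\rceil,\qquad \Phi=\frac1t\sum_{j=1}^t\sum_{i=1}^jW^i .$$
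Telescoping $MW^i=W^{i-1}-W^i$ twice gives
$$I-\Phi M=\frac1t\sum_{j=1}^tW^j=\frac1tM^{-1}(I-W^t).$$
By Step 3, this matrix has norm at most $1/4$.

Replace $W$ by its approximation from Lemma 10, with $\delta=1/(8t^2\sqrt\kappa)$, and call the result $\tilde\Phi$. Then $\|\tilde\Phi-\Phi\|\le2t^2\delta$. Since $\|M\|\le\sqrt\kappa$, we get $\|I-\tilde\Phi M\|\le1/2$. Applying $\tilde\Phi$ takes $t$ approximate applications of $W$, and hence $O(\kappa^{3/4}\log\kappa)$ products.

Starting from $u=0$, iterate
$$u\leftarrow u+\tilde\Phi(R^{-1/2}b-Mu).$$
Each step at least halves $\|u-R^{1/2}w^*\|$. The condition number of $R$ is at most $1+144\kappa$, so $R^{-1/2}u$ has relative error at most $1/4$ after $O(\log\kappa)$ steps. ∎

### B.3 Proof of Lemma 6

Chebyshev approximation gives a polynomial $p$ of degree $O(q)$ with
$$|1-(s+\tau)p(s)|\le\frac1{100\kappa}\qquad\text{for }s\in[0,\kappa].$$
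The matrix $\tilde S=p(S)^{-1}-\tau I$ is symmetric, and $\|\tilde S-S\|\le1/40$. Let $\tilde A$ be $A$ with $S$ replaced by $\tilde S$. Its symmetric part is at least $\frac{39}{40}I$, so $\tilde A^{-1}b$ is within $\|w^*\|/39$ of $w^*$.

We can apply $(\tilde S+\tau I)^{-1}=p(S)$ exactly with $O(q)$ products. The Schur complement $D+\tau I-Cp(S)B$ can thus be computed with $O(mq)$ products. After that, block elimination applies $(\tilde A+\tau I)^{-1}$ exactly with $O(q)$ products. Define
$$A'=\tau I-\tau^2(\tilde A+\tau I)^{-1},\qquad b'=\tau(\tilde A+\tau I)^{-1}b,\qquad \mathcal Y'=(\tilde A+\tau I)^{-1}\mathcal Y .$$
These have the stated costs, and $A'w=b'$ has the solution $\tilde A^{-1}b$.

Every vector can be written as $u=w+\tilde Aw/\tau$, and then $A'u=\tilde Aw$. Hence
$$\langle u,A'u\rangle=\langle w,\tilde Aw\rangle+\frac{\|\tilde Aw\|^2}{\tau}\ge\max\Big\{\frac{\|u\|^2}{4},\frac{\|A'u\|^2}{\tau}\Big\}.$$
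So $A'$ is $\frac14$-strongly monotone and $\|A'\|\le\tau$.

Finally, let $u,u'\perp\mathcal Y'$. The vectors $\xi=(\tilde A+\tau I)^{-\top}u$ and $\xi'=(\tilde A+\tau I)^{-\top}u'$ are orthogonal to $\mathcal Y$. Therefore
$$\langle u,(\tilde A+\tau I)^{-1}u'\rangle=\langle\xi,(\tilde A+\tau I)^\top\xi'\rangle=\langle\xi,(\tilde S+\tau I)\xi'\rangle,$$
which is symmetric in $u$ and $u'$. The new system is split. ∎

### B.4 Proof of Proposition 9

**(a)** In both cases, $O(m)$ products determine $B$, $C$ and $D$, since $C=-B^\top$ in a zero-sum game. So $\Omega$ is known. Apply Lemma 10 with $M_0=H-I$, $M_1=0$, $J=\Omega$, $\theta=\kappa$ and $\delta=1/(2\kappa)$.

**(b)** Extragradient covers $m>\kappa$, so let $m\le\kappa$. Since $\|w^*\|\le\|v(0)\|\le\kappa\|w^*\|$, it suffices to halve the radius of a ball containing $w^*$ a total of $O(\log\kappa)$ times. After translation and scaling, assume that this is the unit ball. Let $\gamma$ be the Gaussian measure $\mathcal N(0,I/(32m))$, and let $\mathcal P_0$ be the whole space.

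In round $i$, let $(z_i,y_i)$ be the barycentre of $\gamma$ restricted to $\mathcal P_{i-1}$. Run accelerated gradient descent on $l_1(\cdot,y_i)+\frac m2\|\cdot-z_i\|^2$, starting from $z_i$. With $O(\sqrt{\kappa/m}\log\kappa)$ queries, it reduces the distance to the minimiser by the factor $m/(3\kappa)$.

Call the result $x_i$. Put $w^i=(x_i,y_i)$ and $v^i=v(w^i)$, and let $g_i$ be the $x$-part of $v^i$. Then $\|g_i+m(x_i-z_i)\|\le m\|x_i-z_i\|$, which gives
$$\langle g_i,z_i-x_i\rangle\ge\frac{\|g_i\|^2}{2m}. \tag{4}$$
Stop if $v^i=0$. Otherwise set
$$\mathcal P_i=\mathcal P_{i-1}\cap\{w:\langle v^i,w-(z_i,y_i)\rangle\le0\}.$$
A half-space through the barycentre of a log-concave measure has at least $1/e$ of its mass (Lovász and Vempala, 2007). Hence $\gamma(\mathcal P_N)\le(1-1/e)^N$.

Suppose that some $w$ in the unit ball satisfies
$$\langle v^i,w^i-w\rangle-\frac{\|v^i\|}{4\kappa}>\frac1{16}\qquad\text{for all }i\le N. \tag{5}$$
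By (4) and the inequality $\frac1{16}+\frac{\|g_i\|^2}{2m}\ge\frac{\|g_i\|}{\sqrt{8m}}$, the set $\mathcal P_N$ contains $w+\mathcal C$, where
$$\mathcal C=\Big\{(\xi,\eta):\ |\langle g_i,\xi\rangle|\le\frac{\|g_i\|}{\sqrt{8m}}\ \text{ for all } i\le N,\quad \|\eta\|\le\frac1{4\kappa}\Big\}.$$
Each slab has Gaussian measure at least $0.95$. The measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). Since $\mathcal C$ is symmetric,
$$\gamma(w+\mathcal C)\ge e^{-16m}\gamma(\mathcal C)\ge\tfrac12e^{-16m}\,0.95^N(4\kappa)^{-m}.$$
For a suitable $N=O(m\log\kappa)$, this exceeds $(1-1/e)^N$. So no point of the unit ball satisfies (5).

We finish with an accuracy certificate, as in Nemirovski et al. (2010). By the minimax theorem, there are weights $a_i\ge0$ with sum 1, determined by the queries, such that
$$\sum_ia_i\Big(\langle v^i,w^i-w\rangle-\frac{\|v^i\|}{4\kappa}\Big)\le\frac1{16}\qquad\text{whenever }\|w\|\le1 .$$
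Take $w=w^*$ and write $r_i=\|w^i-w^*\|$. Strong monotonicity and the Lipschitz bound give $\sum_ia_i(r_i^2-r_i/4)\le1/16$. Since $r_i/4\le r_i^2/2+1/32$, it follows that $\sum_ia_ir_i^2\le3/16$. The point $\sum_ia_iw^i$ is therefore within $1/2$ of $w^*$. Each halving costs $O(\sqrt{m\kappa}\log^2\kappa)$ queries, which proves the claim. ∎
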